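# Two Smooth Losses in the Plane Make Every Batch Size and Learning Rate Scheduler Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

Increasing the batch size and learning rate is known to improve the convergence bounds of mini-batch stochastic gradient descent (SGD) per step or per stage. This paper determines what such schedulers can achieve per stochastic gradient when the model and the training set are fixed. We construct training problems with two parameters and two smooth losses, and prove three results.

1. On a problem chosen before the scheduler, every predetermined scheduler with learning rates at most $2/L$ needs $\Omega(\epsilon^{-4})$ stochastic gradients to reach gradient norm below $\epsilon$. Steps whose ratio of learning rate to batch size is too large contribute nothing, however many are taken.
2. A positive nonincreasing rate $r(N)$ in the number $N$ of stochastic gradients is a lower bound for all such schedulers on one fixed problem if and only if $\sum_N r(N)^4<\infty$.
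3. Both statements fail in dimension one.

The construction is a ratchet, in which the sampling noise in one coordinate drives the other coordinate uphill.

## 1 Introduction

Mini-batch SGD (Robbins & Monro, 1951; Ghadimi & Lan, 2013) minimizes an empirical loss $f$ using a batch size $b_t$ and a learning rate $\eta_t$ at each step $t$. Both are commonly scheduled in advance. Examples include growing batch sizes (Smith et al., 2018) and learning rate warm-up (Goyal et al., 2017).

Umeda & Iiduka (2025a) analyzed four families of schedulers for finite sums of $L$-smooth losses. Their Case (i) keeps the batch size constant and lets the learning rate decay. Their Cases (ii), (iii), and (iv) combine a growing batch size with a decaying, growing, or warm-up learning rate. They obtained gradient norms of $O(1/\sqrt T)$ after $T$ steps in Cases (ii) and (iv). In Case (iii), where each stage multiplies the batch size by $\delta$ and the learning rate by $\gamma<\sqrt\delta$, they obtained $O(\gamma^{-M/2})$ after $M$ stages.

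In terms of the number $N_T:=\sum_{t<T}b_t$ of stochastic gradients, none of these bounds is better than $N_T^{-1/4}$. There are two reasons to suspect that this is a weakness of the analysis. First, one would expect cheap, noisy stages to cover most of the distance to a stationary point, leaving little for the expensive final stage. Second, the known lower bounds for general learning rates use a dimension that grows with the accuracy, so they do not describe the training of a fixed model (Section 3.4).

**Contribution:** We show that $N_T^{-1/4}$ cannot be improved, even with two parameters and two losses. Let $\Delta$ bound the initial loss and $\sigma^2$ bound the gradient variance. On our problem, with high probability, SGD can reach gradient norm below $\epsilon$ within $T$ steps only if

$$
U_T(\epsilon):=\sum_{t<T}\eta_t\,\mathbf 1\!\left[\frac{L\sigma^2\eta_t}{b_t}\le C\epsilon^2\right]>\frac{c\Delta}{\epsilon^2},
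\tag{1}
$$

where $c,C>0$ are absolute constants.

| Setting | Schedulers | Result |
|---|---|---|
| $d=2$, two losses, given $\epsilon$ (Theorem 3.1) | All | $\Omega(L\Delta\sigma^2/\epsilon^4)$ stochastic gradients are needed |
| $d=2$, two losses, $\sum r(N)^4<\infty$ (Theorem 3.2(a)) | All | The gradient norm is $\Omega(r(N))$ almost surely |
| Any problem, $\sum r(N)^4=\infty$ (Theorem 3.2(b)) | One, with $b_t=1$ | The rate $r(N)$ is beaten infinitely often |
| $d=1$, fixed number of losses (Theorem 3.3) | One, with $b_t=1$ | $O(\epsilon^{-3})$ stochastic gradients suffice |

**(i) A given accuracy (Theorem 3.1; Section 3.1):** The problem does not depend on the scheduler. The scheduler may be increasing, decaying, cyclic, or random, and it may be tuned with full knowledge of the losses. The bound also applies to every average of the iterates. It implies that the limit $\sqrt\delta$ on $\gamma$ in Case (iii) cannot be raised.

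**(ii) All accuracies at once (Theorem 3.2; Section 3.2):** One pair of losses keeps the gradient norm above a multiple of $N^{-1/4}(1+\ln N)^{-p}$ forever, for any prescribed $p>1/4$. No problem in any dimension does so for $p=1/4$.

**(iii) The smallest dimension (Theorem 3.3; Section 3.3):** In dimension one, SGD attains the exponent $1/3$. With a single loss, SGD is gradient descent. Thus neither the number of parameters nor the number of losses can be reduced.

## 2 Mini-batch SGD for Empirical Risk Minimization

### 2.1 Empirical Risk Minimization

Let $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$, and let $\theta_0$ be the initial point.

**Assumption 2.1.**

- (A1) Each $f_i$ is nonnegative and has an $L$-Lipschitz gradient, and $f(\theta_0)\le\Delta$.
- (A2) For all $\theta$, $\frac1n\sum_i\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le\sigma^2$.
- (A3) The indices $\xi_{t,j}$ are drawn independently and uniformly from $\{1,\dots,n\}$.

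This is the setting of Umeda & Iiduka (2025a) with equal smoothness constants and uniform sampling. In the lower bounds we take $0<\sigma^2\le L\Delta$. This restriction is mild, since (A1) already bounds the variance at $\theta_0$ by $2L\Delta$.

A **planar pair** is a problem satisfying Assumption 2.1 with $d=2$ and two $C^\infty$ losses $f_+,f_-$ whose difference is linear. Its gradient noise is therefore additive. Repeating each loss $n/2$ times does not change the law of the iterates. Hence the lower bounds hold for every even $n$, with or without the convention $b_t\le n$.

### 2.2 Mini-batch SGD

A **scheduler** is a sequence $(b_t,\eta_t)_{t\ge0}$ in $\mathbb N\times[0,2/L]$. It may be random, provided that it is independent of the sampled indices. The algorithm is

$$
\theta_{t+1}=\theta_t-\frac{\eta_t}{b_t}\sum_{j=1}^{b_t}\nabla f_{\xi_{t,j}}(\theta_t).
$$

We measure its performance by

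$$
G_T:=\min\{\|\nabla f(\theta)\|:\theta\in\operatorname{conv}\{\theta_0,\dots,\theta_T\}\}.
$$

Since $\mathbb E[G_T]\le\min_{t\le T}\mathbb E\|\nabla f(\theta_t)\|$, a lower bound on $G_T$ also bounds the usual performance measure.

The following known inequality gives the upper bounds with which we compare.

**Lemma 2.1** (Umeda & Iiduka, 2025a, proof of Lemma 2.1; cf. Ghadimi & Lan, 2013). *Under Assumption 2.1, every deterministic scheduler with $\eta_t\le\eta_{\max}<2/L$ satisfies*

$$
\sum_{t<T}\eta_t\,\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{2\Delta+L\sigma^2\sum_{t<T}\eta_t^2/b_t}{2-L\eta_{\max}}.
$$

### 2.3 Mini-batch SGD on a Ratchet

Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, with $|\chi'|\le2$ and $|\chi''|\le8$. One is obtained by slightly compressing and then mollifying the cubic step $3u^2-2u^3$. Put $\kappa:=10^{-10}$ and

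$$
A_\pm(Y):=\tfrac12\sin 2Y\mp2\cos Y,\qquad R(X,Y):=\chi(X)A_+(Y)+\chi(-X)A_-(Y).
$$

Subscripts on $R$ denote partial derivatives. In rescaled coordinates, SGD on our losses takes the form

$$
\begin{aligned}
X_{t+1}&=\Big(1-\frac{h_t}{40}\Big)X_t-\frac{h_t}{400}R_X(X_t,Y_t)+\nu h_t\zeta_t,\\
Y_{t+1}&=Y_t+h_t\big(\kappa-R_Y(X_t,Y_t)\big),
\end{aligned}
\tag{2}
$$

where $\zeta_t$ is the mean of $b_t$ fresh independent uniform signs and $\nu$ is the noise level.

The landscape is a valley. Its floor $|X|\le1$ descends with slope $\kappa$ as $Y$ increases. Its two walls carry the periodic corrugations $A_+$ and $A_-$.

**Lemma 2.2.** *Let $\nu>0$, $(X_0,Y_0)\in\mathbb R^2$, $h_t\in[0,1/100]$, and $b_t\in\mathbb N$ be deterministic. Put*

$$
\Lambda_t:=\sum_{s<t}h_s\mathbf 1[\nu^2h_s\le1000\,b_s].
$$

*For every $u>0$, with probability at least $1-e^{-u}$, the recursion (2) satisfies*

$$
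Y_t-Y_0\le\pi\,(u+2+\Lambda_t/5)\qquad\text{for all }t\ge0 .
$$

Both lower bounds rest on this lemma, and the idea of its proof is as follows. Near each multiple of $\pi$, both walls push $Y$ backward. The iterate can therefore pass these points in the forward direction only while $X$ is close to the floor, and only at speed $\kappa$. Between two consecutive multiples of $\pi$, one of the walls pushes backward throughout.

Suppose that the iterate is close to the floor when a noisy period begins. We show that its expected time near the floor during that period is bounded, however the noise level varies. We also show that, with probability bounded below, it then stays on the appropriate wall long enough to be carried back past a multiple of $\pi$. Since $\kappa$ is small, the backward motion dominates. Appendix A.1 contains the full proof.

## 3 Lower Bound Analysis of Mini-batch SGD

The theorems in this section are proved in Appendix A.3.

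### 3.1 One Problem for All Schedulers at a Given Accuracy

**Theorem 3.1** (Lower bound for every scheduler). *There are absolute constants $c,C>0$ with the following property. Let $0<\sigma^2\le L\Delta$ and $0<\epsilon^2\le cL\Delta$. There is a planar pair, depending only on $(L,\Delta,\sigma,\epsilon)$, such that for every scheduler, with probability at least $1-\exp(-cL\Delta/\epsilon^2)$,*

$$
G_T\ge\epsilon\quad\text{for all }T\text{ with }U_T(\epsilon)\le c\Delta/\epsilon^2,
$$

*where $U_T$ is defined in (1). In particular, on this event, $G_T\ge\epsilon$ whenever*

$$
N_T\le\frac cC\cdot\frac{L\Delta\sigma^2}{\epsilon^4}\qquad\text{or}\qquad\sum_{t<T}\eta_t\le\frac{c\Delta}{\epsilon^2}.
$$

Lemma 2.1 with $b_t=1$ and $\eta_t=\min\{1,\epsilon^2/(2\sigma^2)\}/L$ gives the matching complexity $O(L\Delta/\epsilon^2+L\Delta\sigma^2/\epsilon^4)$. The obstruction is specific to SGD: full gradient descent on the same two losses needs only $O(L\Delta/\epsilon^2)$ gradients.

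The theorem has the following consequences for the four cases of Umeda & Iiduka (2025a).

**Case (i).** For constant $b$ and $\eta>0$, take $\epsilon^2$ to be a small absolute multiple of $L\sigma^2\eta/b$. Then $U_T(\epsilon)=0$ for all $T$. With probability above $1/2$, the entire infinite trajectory has squared gradient norm $\Omega(L\sigma^2\eta/b)$.

**Cases (ii) and (iv).** Since $\sum_{t<T}\eta_t\le2T/L$, the rate $1/\sqrt T$ is optimal. Moreover, the stages with $L\sigma^2\eta_t/b_t>C\epsilon^2$ do not count toward (1). The remaining stages must supply a total learning rate of order $\Delta/\epsilon^2$ by themselves.

**Case (iii).** Suppose that stage $m\le M$ has $K$ steps with batch size $b_0\delta^m$ and learning rate $\eta_0\gamma^m$. Take $\eta_0=\sqrt{\Delta b_0/(L\sigma^2K)}$ with $K$ sufficiently large. For $\gamma^2<\delta$, their Theorem 3.3 bounds the best expected squared gradient norm by

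$$
O\big(\sigma\sqrt{L\Delta/(Kb_0)}\;\gamma^{-M}\big).
$$

For these batch sizes and any learning rates in $[0,2/L]$, Theorem 3.1 gives the lower bound

$$
\Omega\big(\sigma\sqrt{L\Delta/(Kb_0)}\;\delta^{-M/2}\big).
$$

The implied constants depend only on $\gamma$ and $\delta$. Thus no choice of learning rates improves the worst-case bound by a factor larger than $\sqrt\delta$ per stage. Umeda & Iiduka (2025b) recommended $\gamma^2\approx\delta$ after optimizing upper bounds, and this lower bound supports their choice.

### 3.2 One Problem for All Schedulers and All Accuracies

The problem in Theorem 3.1 depends on $\epsilon$. This leaves open the possibility that each fixed problem is eventually solved at a faster rate. The next theorem settles the question.

**Theorem 3.2** (Exact criterion for rates on a fixed problem). *Let $0<\sigma^2\le L\Delta$, and let $r:\mathbb N\to(0,\infty)$ be nonincreasing.*

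*(a) If $\sum_Nr(N)^4<\infty$, there are a planar pair and a number $\lambda>0$ such that every scheduler satisfies*

$$
\mathbb P\big(G_T\ge\lambda r(N_T)\text{ for all }T\ge1\big)\ge0.99
\qquad\text{and}\qquad
\liminf_{T\to\infty}\frac{G_T}{r(N_T)}\ge\lambda\ \text{ a.s.}
$$

*(b) If $\sum_Nr(N)^4=\infty$, there is a scheduler with $b_t=1$ and nonincreasing $\eta_t$ such that, on every problem satisfying Assumption 2.1,*

$$
\liminf_{T\to\infty}\frac{\|\nabla f(\theta_T)\|}{r(N_T)}=0\ \text{ a.s.}
$$

Part (b) follows from a standard summability argument (cf. Sebbouh et al., 2021), and the new statement is part (a). The scheduler in (b) belongs to Case (i). Hence any rate that some scheduler beats on every problem, in the sense of (b), is already beaten with a constant batch size.

### 3.3 Mini-batch SGD in Dimension One

**Theorem 3.3** (Dimension two is necessary). *Let Assumption 2.1 hold with $d=1$, and let $b_t=1$.*

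*(a) If $\eta_t=\epsilon/(2L(\epsilon+\sigma\sqrt n))$, then the first time $\tau$ with $|f'(\theta_\tau)|<\epsilon$ satisfies*

$$
\mathbb E[\tau]\le4L\Delta(\epsilon+\sigma\sqrt n)/\epsilon^3 .
$$

*(b) If $\eta_t=(t+3)^{-1/3}/(L\ln(t+3))$, then $\liminf_{t\to\infty}t^{1/3}|f'(\theta_t)|=0$ almost surely.*

Part (a) rules out a one-dimensional version of Theorem 3.1 with a fixed number of losses. Part (b) rules out a one-dimensional version of Theorem 3.2(a), since $r(N)=N^{-1/3}$ has a summable fourth power.

### 3.4 Comparisons of Our Lower Bounds with Existing Ones

| Reference | Dimension | Noise | Scope |
|---|---|---|---|
| Drori & Shamir (2020), Theorem 2 | $T$ | A new direction at each step | $\Omega(\epsilon^{-4})$; objective built from the learning rates |
| Drori & Shamir (2020), quadratic example | Moderate | Gaussian | $\Omega(\epsilon^{-4})$; restricted learning rates |
| Arjevani et al. (2023) | $\mathrm{poly}(1/\epsilon)$ | Bounded variance | $\Omega(\epsilon^{-4})$; all algorithms |
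| Arjevani et al. (2023) | $\mathrm{poly}(1/\epsilon)$ | Mean-squared smooth | $\Omega(\epsilon^{-3})$; all algorithms |
| Fatkhullin et al. (2025), Theorem 5.11 | $1$ | A rare large error | Nonincreasing learning rates; problem chosen after them |
| Theorems 3.1 and 3.2 | $2$ | Sampling of two smooth losses | One problem for all schedulers |

The closest earlier work is that of Drori & Shamir (2020). Their Theorem 2 allows arbitrarily large learning rates and certain adaptive rules, which our results do not. However, its dimension equals the number of steps, and its noise does not come from repeatedly sampling a fixed training set.

The $\epsilon^{-4}$ bound of Arjevani et al. (2023) cannot hold under (A1), because variance reduction then attains $O(\epsilon^{-3})$ (Fang et al., 2018). To our knowledge, no earlier bound gives the exponent $4$ for all schedulers on a finite sum of smooth losses in fixed dimension. We also know of none that holds on one such problem for all horizons. Li et al. (2026) give a series criterion for a different question, namely the time-uniform rates of SGD on convex objectives.

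Two ideas in our construction come from other fields. Rectifying fluctuations by a ratchet is classical in physics (Feynman et al., 1963), and Chauwin et al. (1994) studied transport by switching between two shifted asymmetric potentials. Here the SGD noise itself does the switching, and the main task is to control it under an arbitrary scheduler. Combining infinitely many scales in one instance is familiar from individual lower bounds in nonparametric regression (Györfi et al., 2002). Noise-induced drift of SGD on a finite sum also appears in the cycling example of Damian et al. (2021).

## 4 Conclusion

We showed that two smooth losses in the plane force the rate $N^{-1/4}$ on every predetermined batch size and learning rate scheduler. On a fixed problem, the unavoidable rates are exactly those with a summable fourth power. Growing batch sizes and learning rates can save steps, but they cannot improve the worst-case order of the number of stochastic gradients.

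The study has several limitations. The constants are extreme and have not been optimized, so the results concern orders of growth and we report no experiments. The schedulers cannot react to the observed gradients, and their learning rates are at most $2/L$. The noise in our example acts in one direction, and the infimum of the loss is not attained. We do not know whether the exponent $4$ persists in fixed dimension under isotropic noise.

## A Appendix

We write $\mathbb N=\{1,2,\dots\}$. By conditioning on the scheduler, we may assume that it is deterministic.

At most one of the two terms of $R$ is nonzero at any point. Hence

$$
|R|\le\tfrac52,\quad|R_X|\le5,\quad|R_Y|\le3,\quad|R_{XX}|\le20,\quad|R_{XY}|\le6,\quad|R_{YY}|\le4.
\tag{3}
$$

We use two standard probability estimates. A weighted sum $Z$ of independent uniform signs with variance $v^2>0$ is symmetric and satisfies $\mathbb EZ^4\le3v^4$. The Paley–Zygmund and Chebyshev inequalities therefore give

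$$
\mathbb P(Z\ge v/2)\ge\tfrac3{32},\qquad\mathbb P(v/2\le|Z|\le4v)\ge\tfrac3{16}-\tfrac1{16}=\tfrac18.
\tag{4}
$$

Next, let $(B_k)_{k\le K}$ be a martingale with $B_0=0$ and $\mathbb EB_K^2=v^2$. For $w>0$,

$$
\mathbb P\big(\min_kB_k\ge-w\big)\ge\frac{w^2}{w^2+v^2}.
\tag{5}
$$

Indeed, stopping at the first time that $B_k<-w$ gives $w\le\mathbb E[(w+B_K)\mathbf 1\{\min_kB_k\ge-w\}]$, and (5) follows from the Cauchy–Schwarz inequality.

### A.1 Proof of Lemma 2.2

It suffices to prove the bound up to an arbitrary finite time $T$. Replacing $h_t$ by $1/100$ for $t\ge T$, we may assume that $\sum_th_t=\infty$.

**Step 1: A staircase potential.** Call step $t$ *central* if $|X_t|<2$, and put $q_t:=h_t\mathbf 1[|X_t|<2]$. By (3), $|Y_{t+1}-Y_t|\le1/25$ for all $t$. We have

$$
A_\pm'(Y)=1\pm2\sin Y-2\sin^2Y,
$$

and both derivatives are at least $1/2$ within distance $1/5$ of $\pi\mathbb Z$. At such a value of $Y$, we have $R_Y\ge0$ for every $X$, and $R_Y\ge1/2$ if $|X|\ge2$. Therefore

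$$
\operatorname{dist}(Y_t,\pi\mathbb Z)\le\tfrac15\quad\Longrightarrow\quad Y_{t+1}-Y_t\le\kappa q_t.
\tag{6}
$$

Let $\Phi$ be a continuous function with slope $10$ on each interval $[k\pi-\frac1{10},k\pi]$, $k\in\mathbb Z$, and slope $0$ elsewhere. It is nondecreasing and satisfies $\Phi(Y+\pi)=\Phi(Y)+1$. Thus

$$
Y_t-Y_0\le\pi\big(\Phi(Y_t)-\Phi(Y_0)+1\big).
\tag{7}
$$

A step that changes $\Phi$ starts within $\frac1{10}+\frac1{25}<\frac15$ of $\pi\mathbb Z$. By (6),

$$
\Phi(Y_{t+1})-\Phi(Y_t)\le10\kappa q_t\qquad\text{for all }t.
\tag{8}
$$

**Step 2: Trials.** Let $\tau$ be a stopping time with $|X_\tau|<2$. In Steps 2–4, we condition on the history up to time $\tau$.

Starting from $t_0=\tau$, divide the steps into consecutive blocks $I_j=[t_{j-1},t_j)$, each as short as possible subject to $\sum_{t\in I_j}h_t\ge10$. Each of these sums is at most $11$. Define

$$
\Pi_t:=\prod_{s=\tau}^{t-1}\Big(1-\frac{h_s}{40}\Big),\qquad S_t:=\nu\sum_{s=\tau}^{t-1}\frac{h_s\zeta_s}{\Pi_{s+1}}.
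$$

Then $2^{-j}\le\Pi_t\le1$ for $\tau\le t\le t_j$. The difference $D_t:=X_t-\Pi_tS_t$ satisfies

$$
D_{t+1}=\Big(1-\frac{h_t}{40}\Big)D_t-\frac{h_t}{40}\cdot\frac{R_X(X_t,Y_t)}{10}.
$$

Since $|D_\tau|<2$ and $|R_X|/10\le1/2$, induction gives

$$
|X_t-\Pi_tS_t|\le2\qquad(t\ge\tau).
\tag{9}
$$

The increments $Z_j:=S_{t_j}-S_{t_{j-1}}$ are independent weighted sums of signs. Let $v_j$ be the standard deviation of $Z_j$. The numbers $v_j$ are determined by $\tau$ and the scheduler, and $v_j\le2^j\nu$.

The *trial* starting at $\tau$ is one of two types.

- **Quiet trial ($v_1<64$).** The trial consists of $I_1$. We have $\nu^2\sum_{t\in I_1}h_t^2/b_t\le v_1^2<4096$. The steps of $I_1$ with $\nu^2h_t>1000b_t$ thus have total $h_t$ less than $5$. Consequently, a quiet trial increases $\Lambda$ by at least $5$.

- **Noisy trial ($v_1\ge64$).** Let $J$ be the first $j\ge1$ with $v_{j+1}\le32v_j$. It exists because $v_j\le2^j\nu$. The trial consists of $I_1,\dots,I_{J+1}$. For $i\le J$,

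$$
v_i\ge64\cdot32^{i-1}\ge2^{2i+4},\qquad\sum_{i'<i}v_{i'}\le\frac{v_i}{31}.
\tag{10}
$$

For either type, let $Q$ be the sum of $q_t$ over the trial.

**Step 3: A noisy trial spends little time near the floor.** Let $0\le j\le J$ and $t\in I_{j+1}$. By (9), if step $t$ is central, then $|S_t|<2^{j+3}$.

Call an index $i$ *good* if $j/2<i\le j$ and $v_i/2\le|Z_i|\le4v_i$. Condition on $|Z_1|,\dots,|Z_j|$, on the signs of those $Z_i$ that are not good, and on $S_t-S_{t_j}$. The signs of the good $Z_i$ remain independent and uniform.

Consider two different choices of these signs, and let $i$ be the largest index at which they differ. By (10) and $2i\ge j+1$, the corresponding values of $S_t$ differ by at least

$$
2\Big(\frac{v_i}2-\frac{4v_i}{31}\Big)\ge\frac{v_i}2\ge2^{j+4}.
$$

Hence at most one choice gives $|S_t|<2^{j+3}$. There are at least $j/2$ indices in $(j/2,j]$. By (4), they are good independently, each with probability at least $1/8$. It follows that

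$$
\mathbb P(\text{step }t\text{ is central})\le\mathbb E\big[2^{-\#\{\text{good indices}\}}\big]\le(15/16)^{j/2}\le0.97^{\,j}.
$$

Put $Q_j:=\sum_{t\in I_j}q_t$. Then $Q_j\le11$ and $\mathbb EQ_{j+1}\le11\cdot0.97^{\,j}$. By telescoping and the inequality $e^z-1\le2z$ on $[0,1]$,

$$
e^{10\kappa Q}-1=\sum_{j=0}^Je^{10\kappa(Q_1+\dots+Q_j)}\big(e^{10\kappa Q_{j+1}}-1\big)\le20\kappa\sum_{j=0}^Je^{110\kappa j}Q_{j+1}.
$$

Since $0.97e^{110\kappa}\le0.975$, we obtain

$$
\mathbb E\big[e^{10\kappa Q}\big]\le1+8800\kappa\le1+10^{-6}.
\tag{11}
$$

Markov's inequality applied to $e^{10\kappa Q}-1$ also gives $\mathbb P(\kappa Q>1/5)\le10^{-6}$.

**Step 4: A noisy trial moves backward with probability bounded below.** Choose $k\in\mathbb Z$ with $k\pi<Y_\tau\le(k+1)\pi$, and put $\omega:=(-1)^k$. On $[k\pi,(k+1)\pi]$ we have $\omega\sin Y\in[0,1]$, so $A_\omega'\ge1$ there. Together with Step 1, this gives

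$$
A_\omega'\ge\tfrac12\quad\text{on }\big[k\pi-\tfrac15,\ (k+1)\pi+\tfrac15\big].
\tag{12}
$$

Call the trial *reversing* if the following three conditions hold:

$$
\omega S_{t_J}\ge\frac{v_J}2,\qquad\min_{t\in I_{J+1}}\omega(S_t-S_{t_J})\ge-\frac{v_J}4,\qquad\kappa Q\le\frac15.
$$

The variance of $S_{t_J}$ is at least $v_J^2$, so the first condition has probability at least $3/32$ by (4). The second is independent of the first. By (5) and $v_{J+1}\le32v_J$, it has probability at least $1/(1+128^2)$. Therefore

$$
\mathbb P(\text{reversing})\ge\frac{3}{32\cdot16385}-10^{-6}\ge4\cdot10^{-6}.
\tag{13}
$$

We claim that a reversing trial decreases $\Phi$ by at least $1$. First, throughout the trial,

$$
Y_t\le(k+1)\pi+\kappa\sum_{s=\tau}^{t-1}q_s\le(k+1)\pi+\tfrac15.
$$

This follows by induction: use (6) when $Y_t\ge(k+1)\pi-\frac15$, and the step bound $1/25$ otherwise.

Second, for $t\in I_{J+1}$, (9) and (10) give

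$$
\omega X_t\ge2^{-J-1}\frac{v_J}4-2\ge2.
$$

Thus no step of $I_{J+1}$ is central, and $R_Y(X_t,Y_t)=A_\omega'(Y_t)$ on this block. By (12), each of its steps with $Y_t>k\pi-\frac1{10}$ decreases $Y$ by at least $0.4h_t$. Since $0.4\cdot10>\pi+0.3$, some $t\in[t_J,t_{J+1}]$ satisfies $Y_t\le k\pi-\frac1{10}$. At that time, $\Phi(Y_t)\le\Phi(Y_\tau)-1$. By (8), $\Phi$ does not increase during the rest of the block. This proves the claim.

**Step 5: Summing over the trials.** Start the first trial at the first central step. Start each later trial at the first central step not belonging to an earlier trial. By (8), $\Phi$ does not increase outside the trials.

Give each trial the score

$$
\Gamma:=10\kappa Q-\mathbf 1[\text{the trial is quiet or reversing}].
$$

A quiet trial has $\Gamma\le110\kappa-1<0$. For a noisy trial, (11) and (13) give, conditionally on the past,

$$
\mathbb E[e^\Gamma]\le\mathbb E\big[e^{10\kappa Q}\big]-(1-e^{-1})\,\mathbb P(\text{reversing})\le1.
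$$

Let $\Psi_i$ be the total score of the first $i$ trials, where a trial that never starts has score $0$. Then $(e^{\Psi_i})_{i\ge0}$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, with probability at least $1-e^{-u}$ we have $\Psi_i\le u$ for all $i$.

Fix $t$, and let $i$ be the number of trials that have started by time $t$. The first $i-1$ trials are complete, so at most $\Lambda_t/5$ of them are quiet. By (8) and Step 4,

$$
\Phi(Y_t)-\Phi(Y_0)\le\Psi_i+1+\Lambda_t/5,
$$

where the term $1$ accounts for the indicator in the score of trial $i$. Combining this with (7) proves the lemma. $\square$

### A.2 Construction of the Losses

**Proposition A.1.** *There are absolute constants $C,C_0\ge1$ with the following property. Let $0<\sigma^2\le L\Delta$, $\epsilon_0>0$, and $\epsilon_m:=2^{-m}\epsilon_0$. Suppose that the numbers $W_m$ satisfy*

$$
W_m\ge50\cdot2^m,\qquad\sum_{m\ge0}W_m\epsilon_m^2\le\frac{L\Delta}{C_0}.
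\tag{14}
$$

*Then there are a planar pair and half-planes $\mathcal H_m\ni\theta_0$ such that $\|\nabla f\|\ge\epsilon_m$ on $\mathcal H_m$. For every scheduler, the first time $T_m$ at which the iterate leaves $\mathcal H_m$ satisfies*

$$
\mathbb P\big(T_0<\infty,\ LU_{T_0}(\epsilon_0)\le W_0\big)\le e^{-W_0/4},
\tag{15}
$$

$$
\mathbb P\big(T_m<\infty,\ N_{T_m}\le\bar N_m\big)\le(1+\bar N_m)e^{-W_m/4},\qquad\bar N_m:=\frac{W_m\sigma^2}{C\epsilon_m^2}.
\tag{16}
$$

*Proof.* **The losses.** Put

$$
\ell:=\frac L{200},\qquad a_m:=\frac{\epsilon_m}{\kappa\ell},\qquad z_0:=0,\qquad z_{m+1}:=z_m+a_m(W_m+4).
$$

By (14), $z_m\to\infty$. Write $\theta=(x,y)$. Strip $0$ is $\{y\le z_1\}$, and strip $m\ge1$ is $\{z_m<y\le z_{m+1}\}$. The coordinates of strip $m$ are

$$
X=\frac{x}{20a_m},\qquad Y=\frac{y-z_m}{a_m}.
$$

Define the cutoffs $\psi_0(Y):=\chi(W_0+4-Y)$ and $\psi_m(Y):=\chi(Y)\chi(W_m+4-Y)$ for $m\ge1$. On strip $m$, set

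$$
g(y):=\epsilon_m\Big(1-\tfrac12\chi(Y-W_m-2)\Big),
$$

$$
H(x,y):=\tfrac52\ell a_0^2+\int_y^\infty g(w)\,dw+\ell a_m^2\,\psi_m(Y)R(X,Y).
$$

The function $g$ is $C^\infty$ and nonincreasing, and its integral converges by (14). The last term of $H$ vanishes near the boundaries of the strips. Hence $H$ is $C^\infty$, and $H\ge0$ by (3). Define

$$
f_\pm(x,y):=\frac\ell{80}\Big(x\mp\frac\sigma L\Big)^2+H(x,y),\qquad\theta_0:=(0,0).
$$

**Assumption 2.1.** We have $|\psi_m'|\le2$ and $|\psi_m''|\le8$. By (3),

$$
|H_{xx}|\le\ell/20,\qquad|H_{xy}|\le\ell,\qquad|H_{yy}|\le37\ell.
$$

Thus $\|\nabla^2f_\pm\|\le38\ell<L$. The difference $f_+-f_-$ is linear, and $\|\nabla f_\pm-\nabla f\|=\sigma/8000$. Since $R(0,\cdot)=0$,

$$
f(\theta_0)\le\frac{\sigma^2}{16000L}+\tfrac52\ell a_0^2+\sum_m\epsilon_ma_m(W_m+4)\le\frac\Delta2+\frac{400}{\kappa^2L}\sum_mW_m\epsilon_m^2.
$$

With $C_0:=800/\kappa^2$, this is at most $\Delta$.

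**The gradient.** Let $\mathcal H_m:=\{y\le z_m+a_m(W_m+2)\}$. A point of $\mathcal H_m$ lies in some strip $m'\le m$, and we use the coordinates of that strip. If $|X|\le1$, then $R=R_Y=0$, so $|\partial_yf|=g(y)\ge\epsilon_m$. If $|X|\ge1$, then

$$
|\partial_xf|=\frac{\ell a_{m'}}2\Big|X+\frac{\psi_{m'}R_X}{10}\Big|\ge\frac{\ell a_{m'}}4\ge\epsilon_m.
$$

**The exit times.** Fix $m$, and express all iterates in the coordinates of strip $m$. Define the *core* of the strip as $\{2\le Y\le W_m+2\}$ if $m\ge1$, and as $\{Y\le W_0+2\}$ if $m=0$. On the core, $\psi_m=1$, $\psi_m'=0$, and $g=\kappa\ell a_m$. An SGD step from the core is therefore exactly a step of (2), with

$$
h_t=\ell\eta_t\le\frac1{100},\qquad\nu=\frac{\sigma}{800La_m}=\frac{\kappa\sigma}{160000\,\epsilon_m}.
$$

Put $C:=2\cdot10^5(160000/\kappa)^2$. The condition $\nu^2h_t\le1000b_t$ is then equivalent to $L\sigma^2\eta_t/b_t\le C\epsilon_m^2$.

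Suppose that $T_m<\infty$. We claim that there is a time $s<T_m$ such that $Y_s\le3$ and $\theta_s,\dots,\theta_{T_m-1}$ all lie in the core. For $m=0$, take $s=0$.

For $m\ge1$, let $s-1$ be the last time before $T_m$ at which $Y<2$. In strip $m'$ we have $|H_y|\le9\ell a_{m'}$, so a step from that strip changes $y$ by at most $0.09a_{m'}$. Such a step cannot skip strip $m'+1$. The step at time $s-1$ therefore starts in strip $m-1$ or $m$, and it changes $Y$ by at most $0.18$. This proves the claim.

Suppose in addition that $LU_{T_m}(\epsilon_m)\le W_m$. Between times $s$ and $T_m$, the recursion (2) accumulates $\Lambda\le W_m/200$. Since $W_m\ge50$,

$$
Y_{T_m}-Y_s>W_m-1>\pi\Big(\frac{W_m}4+2+\frac{W_m}{1000}\Big).
$$

Thus the recursion (2), started from $(X_s,Y_s)$ and driven by the same samples as SGD, violates the bound of Lemma 2.2 with $u=W_m/4$. For each fixed $s$, conditioning on the past shows that such a violation has probability at most $e^{-W_m/4}$.

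For $m=0$, only $s=0$ is needed, which proves (15). If $N_{T_m}\le\bar N_m$, then

$$
LU_{T_m}(\epsilon_m)\le C\epsilon_m^2N_{T_m}/\sigma^2\le W_m
\qquad\text{and}\qquad s\le N_{T_m}\le\bar N_m.
$$

A union bound over $s$ proves (16). $\square$

### A.3 Proofs of Theorems

*Proof of Theorem 3.1.* Let $c:=1/(100C_0)$. Apply Proposition A.1 with

$$
\epsilon_0=\epsilon,\qquad W_0=\frac{50cL\Delta}{\epsilon^2}\ge50,\qquad W_m=50\cdot2^m\quad(m\ge1).
$$

Condition (14) holds because

$$
\sum_mW_m\epsilon_m^2=(W_0+50)\epsilon^2\le2W_0\epsilon^2=L\Delta/C_0.
$$

If $U_T(\epsilon)\le c\Delta/\epsilon^2$, then $LU_T(\epsilon)\le W_0$. Outside the event in (15), every such $T$ is therefore smaller than $T_0$. Since $\mathcal H_0$ is convex, this gives $G_T\ge\epsilon$. The exceptional probability is at most $e^{-W_0/4}\le\exp(-cL\Delta/\epsilon^2)$. The last assertion follows from

$$
U_T(\epsilon)\le\min\Big\{\frac{C\epsilon^2N_T}{L\sigma^2},\ \sum_{t<T}\eta_t\Big\}.\qquad\square
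$$

*Proof of Theorem 3.2.* (a) Let $n_m:=\#\{N\in\mathbb N:r(N)>2^{-m-1}r(1)\}$. Exchanging the order of summation gives

$$
\sum_{m\ge0}16^{-m}n_m\le\frac{16}{15}\sum_N\Big(\frac{2r(N)}{r(1)}\Big)^4<\infty.
$$

For $0<\epsilon_0\le\sigma/50$, put

$$
W_m:=\frac\sigma{\epsilon_m}+\frac{Cn_m\epsilon_m^2}{\sigma^2}.
$$

Then $W_m\ge2^m\sigma/\epsilon_0\ge50\cdot2^m$ and $n_m\le\bar N_m\le W_m^3$. As $\epsilon_0\to0$, both

$$
\sum_mW_m\epsilon_m^2=2\sigma\epsilon_0+\frac{C\epsilon_0^4}{\sigma^2}\sum_m16^{-m}n_m
\qquad\text{and}\qquad
\sum_m(1+W_m^3)e^{-W_m/4}
$$

tend to $0$. Fix $\epsilon_0$ so that (14) holds and the second sum is at most $0.01$. Take the planar pair of Proposition A.1, and put $\lambda:=\epsilon_0/r(1)$. Neither depends on the scheduler.

Let $E_m$ be the event in (16), so that $\sum_m\mathbb P(E_m)\le0.01$. Given $T\ge1$, choose $m=m(T)$ with

$$
2^{-m-1}r(1)<r(N_T)\le2^{-m}r(1).
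$$

Since $r$ is nonincreasing, $N_T\le n_m\le\bar N_m$. Outside $E_m$, this implies $T<T_m$, and hence

$$
G_T\ge\epsilon_m\ge\lambda r(N_T).
$$

With probability at least $0.99$, no $E_m$ occurs, which proves the first assertion. By the Borel–Cantelli lemma, almost surely only finitely many $E_m$ occur. Since $N_T\ge T$ and $r(N)\to0$, we have $m(T)\to\infty$. This proves the second assertion.

(b) Take $b_t=1$, so that $N_T=T$, and put

$$
\rho_t:=\sum_{N=1}^{t+1}r(N)^4,\qquad\eta_t:=\frac{r(1)^2\,r(t+1)^2}{L\rho_t}.
$$

These learning rates are nonincreasing and at most $1/L$. The Abel–Dini theorem states that a divergent series of positive terms $\alpha_t$ with partial sums $\rho_t$ satisfies $\sum\alpha_t/\rho_t=\infty$ and $\sum\alpha_t/\rho_t^2<\infty$. Hence

$$
\sum_t\eta_t\,r(t+1)^2=\infty,\qquad\sum_t\eta_t^2<\infty.
$$

By Lemma 2.1, $\sum_t\eta_t\|\nabla f(\theta_t)\|^2$ has finite expectation, so it is finite almost surely. Comparing it with the divergent series above gives $\liminf_t\|\nabla f(\theta_t)\|/r(t+1)=0$ almost surely. Since $r(t)\ge r(t+1)$, the assertion follows. $\square$

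*Proof of Theorem 3.3.* By (A2), $|f_i'-f'|\le\sigma\sqrt n$ everywhere. Suppose that

$$
|f'(\theta_t)|\ge\epsilon\qquad\text{and}\qquad\eta_t\le\frac{\epsilon}{2L(\epsilon+\sigma\sqrt n)}.
\tag{17}
$$

Then

$$
L|\theta_{t+1}-\theta_t|\le L\eta_t\big(|f'(\theta_t)|+\sigma\sqrt n\big)\le\tfrac12|f'(\theta_t)|.
$$

Consequently, on the whole segment between $\theta_t$ and $\theta_{t+1}$, the derivative $f'$ has constant sign and absolute value at least $\epsilon/2$.

(a) We may assume that $\tau>0$ and, by reflection, that $f'(\theta_0)<0$. Write $\eta$ for the constant learning rate. For $t\le\tau$, the observation above gives $f'\le-\epsilon/2$ between $\theta_0$ and $\theta_t$. By (A1), $\theta_t-\theta_0\le2\Delta/\epsilon$.

Before time $\tau$, the conditional mean of each increment is at least $\eta\epsilon$. Hence, for all $t$,

$$
\eta\epsilon\,\mathbb E[\min\{t,\tau\}]\le\mathbb E[\theta_{\min\{t,\tau\}}-\theta_0]\le2\Delta/\epsilon.
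$$

Letting $t\to\infty$ proves (a).

(b) The martingale $B_t:=\sum_{s<t}\eta_s\big(f'(\theta_s)-f'_{\xi_{s,1}}(\theta_s)\big)$ has increments bounded by $\eta_s\sigma\sqrt n$, and $\sum_{s<t}\eta_s^2=O(t^{1/3})$. By Azuma's inequality and the Borel–Cantelli lemma, almost surely $|B_t|\le t^{1/4}$ for all large $t$.

Fix such a trajectory. Suppose that, for some $\lambda>0$ and $t_0\ge1$, we have $|f'(\theta_t)|\ge\lambda t^{-1/3}$ for all $t\ge t_0$. Since $\eta_tt^{1/3}\to0$, we can enlarge $t_0$ so that (17) holds with $\epsilon=\lambda t^{-1/3}$ for all $t\ge t_0$. The sign of $f'(\theta_t)$ is then constant for $t\ge t_0$, and we may take it to be negative. It follows that $f'\le-\frac\lambda2t^{-1/3}$ between $\theta_{t_0}$ and $\theta_t$.

For some $\lambda'>0$ and all large $t$, we also have

$$
\theta_t-\theta_{t_0}\ge\lambda\sum_{s=t_0}^{t-1}\eta_ss^{-1/3}-|B_t-B_{t_0}|\ge\frac{\lambda't^{1/3}}{\ln t}=:u_t.
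$$

Therefore, for a sufficiently large $t_1$,

$$
\int_{\theta_{t_0}}^\infty(-f')\ge\frac\lambda2\sum_{t\ge t_1}t^{-1/3}(u_t-u_{t-1})=\infty,
$$

because the summands are of order $1/(t\ln t)$. This contradicts $f\ge0$ and proves (b). $\square$
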